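# Repeated loss of stability in scaling policy iteration for discrete-time linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling policy iteration (SPI) seeks a stabilizing gain by following scaled systems that approach the original one. This paper asks what its intermediate gains do to the original system. For single-input systems, we characterize the sequences of closed-loop poles that SPI can generate, up to poles at the origin. Consequently, if the order is unrestricted, every finite sequence of spectral radii compatible with stability of the scaled systems occurs. With short steps, SPI follows the optimal gains of the discounted linear quadratic regulator. For systems of order $n$, the largest number of times that stability can be lost along this path lies between $\lfloor (n-1)^2/4\rfloor$ and $n^2$. Any $L$ switching points can be assigned exactly, and the least order that always suffices is $\sqrt{2L}+O(1)$. The largest number of losses of a prescribed depth is determined up to a factor $O(\log n)$.

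## 1. Introduction

Policy iteration (PI) is a standard method for the linear quadratic regulator (LQR) problem, but it must start from a stabilizing gain (Hewer, 1971). One remedy is to damp the system artificially and then remove the damping gradually. This has been done with discount factors (Lamperski, 2020; Perdomo et al., 2021), with spectral shifts in continuous time (Chen et al., 2022), and with damping coefficients (Li and Dong, 2024). The scaling policy iteration (SPI) of Pang et al. (2024) multiplies the system matrices by a cumulative factor, takes one PI step, and enlarges the factor. Once the factor reaches one, the gain is guaranteed to stabilize the original system.

Pang et al. also tabulate the spectral radius of the *original* closed loop under the intermediate gains. In their model-free experiment it takes the values
$$1.0176,\quad 1.0059,\quad 0.9881,\quad 0.9897,\quad 0.9790 .$$
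Stability arrives two iterations before it is certified, and the radius then rises once. Which such tables are possible? In particular, how often can stability be reached and then lost again? We call such a loss a *relapse*. The answer determines whether stability observed at one scale says anything about later scales.

The closest results concern discounted costs, since the square of the cumulative factor acts as a discount factor. Postoyan et al. (2017) proved that the optimal gain is stabilizing for discount factors near one. For PI with a fixed and sufficiently large discount factor, de Brusse et al. (2024) obtained stability after enough iterations. De Brusse et al. (2025, Example 1) exhibited a second-order system whose optimal gain fails to stabilize only for discount factors in approximately $[0.02,0.12]$, which is one relapse. Gryazina and Polyak (2006) counted stability intervals for families that depend affinely on a parameter, but optimal gains do not depend affinely on the discount factor. We know of no earlier determination of the growth of the number of relapses with the order, or of their possible locations.

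The main contributions are as follows. Firstly, we give a necessary and sufficient condition for a sequence of polynomials to occur, up to zeros at the origin, as the closed-loop characteristic polynomials of a single-input SPI run. Secondly, we show that the path of discounted optimal gains has $\Theta(n^2)$ relapses in the worst case for order $n$. We also find, up to an additive constant, the order needed to assign its switching points arbitrarily. Thirdly, we determine the trade-off between the number and the depth of relapses up to a logarithmic factor, and show that quadratically many relapses also occur under the model-free scaling rule.

Section 2 formulates the problem. Section 3 treats pole sequences, and Section 4 counts relapses. Section 5 gives two examples, and Section 6 concludes.

**Notation.** The symbols $\rho(\cdot)$, $\|\cdot\|$ and $\sigma(\cdot)$ denote the spectral radius, spectral norm and smallest singular value, and $\mathrm i$ is the imaginary unit. The space $\mathcal S_n$ consists of the real symmetric matrices $F=(F_{jk})_{j,k=0}^n$. We identify $F$ with the *kernel* $F(w,v)=\sum F_{jk}w^jv^k$; the inequalities $F>0$ and $F\ge0$ refer to the matrix. For a real polynomial $p$, we write $\langle p\rangle$ for the kernel $p(w)p(v)$. Multiplication by $\langle p\rangle$ preserves positive semidefiniteness.

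## 2. Problem formulation and preliminaries

Consider the system and performance index
$$x_{k+1}=Ax_k+Bu_k,\qquad \sum_{k\ge0}\big(x_k^TQx_k+u_k^TRu_k\big),\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q\ge0$ and $R>0$.

**Assumption 1.** $(A,B)$ is controllable and $(A,\sqrt Q)$ is observable.

A *plant of order $n$* is a quadruple $(A,B,Q,R)$ satisfying Assumption 1. It is *normalized* if $m=1$, $Q=I$ and $R=1$.

Let the *scale* $\gamma_i$ be the square of the factor $\prod_{j\le i}c_j/b$ of Pang et al. (2024), and put $A_i=A-BK_i$. The first phase of SPI is
$$P_i=Q+K_i^TRK_i+\gamma_iA_i^TP_iA_i,\qquad K_{i+1}=\gamma_i(R+\gamma_iB^TP_iB)^{-1}B^TP_iA,\tag{2}$$
where the scales are subject to
$$0<\gamma_0<\gamma_1<\cdots,\qquad \gamma_i\,\rho(A_i)^2<1.\tag{3}$$
A *run* is a sequence $(\gamma_i,K_i)_{i=0}^L$ satisfying (2) and (3), with $\gamma_i<1$ for $i<L$. The model-free algorithm computes (2) from exact data. When $\mathcal Q_i=P_i-Q-K_{i+1}^TRK_{i+1}$ is invertible, it selects the next scale by the rule
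$$1<\gamma_{i+1}/\gamma_i<\sigma(P_i\mathcal Q_i^{-1}).\tag{4}$$

If the scale is frozen at $\gamma$, then $P_i$ decreases to the Riccati solution $P(\gamma)$ of $(\sqrt\gamma A,\sqrt\gamma B)$, and $K_i$ converges to its optimal gain $K(\gamma)$ (Hewer, 1971). These solve the LQR problem with discount factor $\gamma$. Both are continuous in $\gamma$, and $P(\gamma)$ is nondecreasing. We call $K(\gamma)$, $0<\gamma\le1$, the *scaling path*, and write
$$r(\gamma)=\rho\big(A-BK(\gamma)\big)<\gamma^{-1/2}.$$

The path has *$N$ relapses of depth $\delta\ge0$* if there are scales $\alpha_1<\beta_1<\dots<\alpha_N<\beta_N$ in $(0,1)$ with
$$r(\alpha_j)<e^{-\delta},\qquad r(\beta_j)\ge e^{\delta}.$$
Relapses of a run are defined in the same way from $\rho(A_i)$, with $\delta=0$. Let $\mathcal N(n,\delta)$ be the supremum of $N$ over the paths of all plants of order $n$, with any number of inputs.

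**Problem 1.** Determine the pole sequences that runs can generate, the sets on which $r(\gamma)<1$ can hold, and the size of $\mathcal N(n,\delta)$.

We encode the whole path in one kernel. Put $G(w)=(wI-A)^{-1}B$ and $a(w)=\det(wI-A)$. The *kernel of the plant* is
$$F(w,v)=a(w)a(v)\det\big(R+G(v)^TQG(w)\big).$$
For any $F\in\mathcal S_n$, define
$$S_F(w,\gamma)=\gamma^nF\Big(w,\frac1{\gamma w}\Big)=\sum_{j,k}F_{jk}\gamma^{n-k}w^{j-k}.$$
Part (i) of the next lemma is a form of the classical return-difference identity.

**Lemma 1.** (i) The kernel of a plant of order $n$ belongs to $\mathcal S_n$ and is positive semidefinite. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A-BK(\gamma)$, then
$$S_F(w,\gamma)=h(\gamma)\prod_{j=1}^n(1-\lambda_j/w)(1-\gamma\lambda_jw),\qquad h(\gamma)>0.\tag{5}$$
Thus the $\lambda_j$ are exactly the zeros of the polynomial $w^nS_F(w,\gamma)$ in $|w|<\gamma^{-1/2}$. Its other zeros satisfy $|w|>\gamma^{-1/2}$.

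(ii) Every $F>0$ in $\mathcal S_n$ is a positive multiple of the kernel of a normalized plant, for which $a(w)=\sum_jF_{jn}w^j/F_{nn}$.

**Proof.** By the Cauchy–Binet formula, $F$ is a sum of kernels $\langle p\rangle$, where $p/a$ is an $m\times m$ minor of $\begin{bmatrix}\sqrt Q\,G\\ \sqrt R\end{bmatrix}$. Each $p$ has the form
$$a\det(D+CG)=\det\begin{bmatrix}wI-A&B\\-C&D\end{bmatrix},$$
so it is a polynomial of degree at most $n$.

Let (2) at scale $\gamma$ produce $P$ and $K_+$ from $K$, and put $H=R+\gamma B^TPB$. Then
$$\begin{aligned}&x^TQx+u^TRu+\gamma(Ax+Bu)^TP(Ax+Bu)-x^TPx\\&\qquad=(u+K_+x)^TH(u+K_+x)-x^T(K_+-K)^TH(K_+-K)x.\end{aligned}\tag{6}$$
Indeed, the difference of the two sides does not depend on $u$, and both vanish at $u=-Kx$.

Polarize (6) and insert the pairs $(G(w)u,u)$ and $(G(v)u',u')$. Since $AG(w)+B=wG(w)$, the two terms on the left containing $P$ cancel when $\gamma wv=1$. For $K=K_+=K(\gamma)$, this gives
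$$R+G(v)^TQG(w)=(I+KG(v))^TH(I+KG(w)).$$
Taking determinants and using $a(w)\det(I+KG(w))=\det(wI-A+BK)$ proves (5), with $h=\det H$.

For (ii), a Schur complement gives $F=Q+R\langle a\rangle$, with $R=F_{nn}$ and $Q>0$ in $\mathcal S_{n-1}$. Take the companion pair with $G(w)=(1,w,\dots,w^{n-1})^T/a(w)$. The resulting plant has kernel $F$. Changes of state and input coordinates normalize it. ∎

## 3. Pole sequences of the SPI algorithm

We first express one SPI step through characteristic polynomials. At a fixed scale, the formula is a normalized version of Wilson's (1969) iteration for spectral factorization; see Anderson (1978) for its connection with Riccati equations.

**Lemma 2.** Let a single-input plant have kernel $F$. Suppose that $\gamma\rho(A-BK)^2<1$, and let $\chi$ be the characteristic polynomial of $A-BK$. The characteristic polynomial $\chi_+$ after one step (2) at scale $\gamma$ is the unique real monic polynomial of degree $n$ such that, for some $h>0$,
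$$F(w,\bar w)=h\big(|\chi_+(w)|^2-|\chi_+(w)-\chi(w)|^2\big)\quad\text{on } |w|=\gamma^{-1/2}.\tag{7}$$

**Proof.** Polarize (6) as above, with $u=a(w)$ and $v=\bar w$. Since $a(1+KG)=\chi$ and $a(1+K_+G)=\chi_+$, we obtain (7).

Conversely, (7) says that $h(2\chi_+/\chi-1)$ has real part $F(w,\bar w)/|\chi(w)|^2$ on the circle. This function is holomorphic on and outside the circle, and has the real value $h$ at infinity. It is therefore uniquely determined, and so are $h$ and $\chi_+$. ∎

The next theorem shows that positivity of the right side of (7) is the only relation between successive steps.

**Theorem 3.** Let $L\ge1$ and $0<\gamma_0<\dots<\gamma_L$, with $\gamma_{L-1}<1$. Let $\chi_0,\dots,\chi_L$ be real monic polynomials of degree $d$, where all zeros of $\chi_i$ lie in $|w|<\gamma_i^{-1/2}$. The following are equivalent.

(i) A single-input plant of some order $n\ge d$ has a run with these scales and with $\det(wI-A_i)=w^{n-d}\chi_i(w)$ for all $i$.

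(ii) For every $i<L$,
$$|\chi_{i+1}(w)-\chi_i(w)|<|\chi_{i+1}(w)|\quad\text{on } |w|=\gamma_i^{-1/2}.$$

When they hold, the plant can be taken normalized, with $K_0=0$.

**Proof.** By (5), $F(w,\bar w)>0$ on each of these circles. Hence Lemma 2 shows that (i) implies (ii).

Assume (ii), and put $s_i=1/\gamma_i$. The restriction $\Lambda_iF=F(w,s_i/w)$ maps $\mathcal S_d$ onto
$$\mathcal T_i=\operatorname{span}_{\mathbb R}\{w^k+(s_i/w)^k:0\le k\le d\}.$$
For $i<L$, the function $T_i=\Lambda_i\big(\langle\chi_{i+1}\rangle-\langle\chi_{i+1}-\chi_i\rangle\big)$ is positive on $|w|^2=s_i$. For small $\eta>0$, the Fejér–Riesz theorem gives a real polynomial $p_i$ of degree at most $d$ with $T_i-(d+1)\eta=\Lambda_i\langle p_i\rangle$. Therefore
$$F_i^0=\langle p_i\rangle+\eta\sum_{k=0}^d(\gamma_iwv)^k$$
satisfies $F_i^0>0$ and $\Lambda_iF_i^0=T_i$.

We now combine these kernels so that each dominates at its own scale. Choose $t_l\in(s_{l+1},s_l)$, and define the monomials
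$$\nu_j(s)=\prod_{l=j}^{L-1}\frac{s}{t_l},\qquad 0\le j<L.$$
The factor $s_i/t_l$ exceeds one for $l\ge i$ and is less than one for $l<i$. Thus $\nu_j(s_i)<\nu_i(s_i)$ whenever $j\ne i$. As the integer $\ell$ tends to infinity, the linear map
$$(F_j)_{j<L}\longmapsto\Big(\sum_{j<L}\Big(\frac{\nu_j(s_i)}{\nu_i(s_i)}\Big)^{\ell}\Lambda_iF_j\Big)_{i<L}$$
tends to the surjection $(F_i)\mapsto(\Lambda_iF_i)$. It therefore has uniformly bounded right inverses for large $\ell$. So we can fix $\ell$ such that the image of the positive definite tuples contains a neighborhood of $(T_i)$ in $\prod_i\mathcal T_i$.

Set $n=\ell L+d+1$ and
$$F=\sum_{j<L}\nu_j(wv)^\ell F_j+\varepsilon\sum_{k<n}(wv)^k+\varepsilon\langle w^{n-d}\chi_0\rangle .$$
The restriction of the last two terms to $wv=s_i$ belongs to $\mathcal T_i$. For small $\varepsilon>0$, we can thus choose all $F_j>0$ so that
$$F(w,s_i/w)=\nu_i(s_i)^\ell\,T_i(w),\qquad i<L.$$
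The first two sums form a positive definite element of $\mathcal S_{n-1}$. Hence $F>0$, and Lemma 1(ii) gives a normalized plant with $a=w^{n-d}\chi_0$. Start from $K_0=0$. The pair $w^{n-d}\chi_i$, $w^{n-d}\chi_{i+1}$ satisfies (7) at scale $\gamma_i$, so Lemma 2 and induction prove (i). ∎

**Corollary 4.** Let the scales be as in Theorem 3, and let $\rho_0,\dots,\rho_L\ge0$ satisfy $\gamma_i\rho_i^2<1$. Then some normalized plant has a run from $K_0=0$ with these scales and with $\rho(A_i)=\rho_i$ for all $i$.

**Proof.** Take $\chi_i=w^d-\rho_i^d$, with $d$ so large that $(\sqrt{\gamma_i}\rho_i)^d<1/2$ for all $i$. On $|w|=\gamma_i^{-1/2}$, we have $|\chi_{i+1}-\chi_i|<\frac12|w|^d<|\chi_{i+1}|$. ∎

**Remark 1.** When the order is unrestricted, (3) is thus the only constraint on a table of scales and spectral radii. The form of this statement is modeled on the theorem of Greenbaum et al. (1996) that GMRES can have any nonincreasing convergence curve.

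## 4. Relapses along the scaling path

We now fix the order. We study the scaling path first and return to runs in Section 4.4.

### 4.1. Upper bounds

**Theorem 5.** For all $n\ge1$ and $\delta>0$,
$$\mathcal N(n,0)\le n^2,\qquad \mathcal N(n,\delta)\le n\Big\lceil\frac{\ln(6n)}{\delta}\Big\rceil .$$

**Proof.** Let a plant with kernel $F$ have $N$ relapses, and put $\alpha_{N+1}=1$. Choose $\varrho<1$ larger than all $r(\alpha_j)$, such that no pole at any $\beta_j$ has modulus $\varrho$. The polynomial $w^nS_F$ has $n$ zeros in $|w|<\varrho$ at each $\alpha_j$, and fewer at each $\beta_j$.

The kernel $\hat F(w,v)=F(\varrho w,\varrho v)$ satisfies $S_{\hat F}(w,\varrho^2\gamma)=\varrho^{2n}S_F(\varrho w,\gamma)$. The zero counts persist under perturbation. Hence, for every $E\in\mathcal S_n$ near $\hat F$, the function $S_E(\cdot,\gamma)$ vanishes somewhere on the unit circle for at least $2N$ values $\gamma\in(0,1)$.

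By the symmetry of $E$,
$$S_E=C_0(\gamma)+\sum_{d=1}^nC_d(\gamma)(w^{-d}+\gamma^dw^d),\qquad \deg C_d\le n-d.$$
For $w=e^{\mathrm i\phi}$ and $x=\cos\phi$, it follows that
$$S_E=U(x,\gamma)-\mathrm i(1-\gamma)\sin\phi\;V(x,\gamma).$$
Here $U$ and $V$ are real polynomials of degree at most $n$ and $n-1$, respectively, in each variable. Each of the $2N$ values is a zero of
$$U(1,\gamma)\,U(-1,\gamma)\operatorname{Res}_x(U,V),\tag{8}$$
where the resultant uses the formal degrees $n$ and $n-1$. The degree of (8) in $\gamma$ is at most $2n+2n(n-1)=2n^2$.

For $E=w^n+v^n$, the polynomials $U$ and $V$ are multiples of the coprime Chebyshev polynomials $\cos n\phi$ and $\sin n\phi/\sin\phi$, and (8) is not identically zero. Its coefficients are polynomials in $E$, so (8) is nonzero for a dense set of $E$. This proves $N\le n^2$.

For the second bound we use Graeffe's device of raising the roots to a power. Let the relapses have depth $\delta$, and put $k=\lceil\ln(6n)/\delta\rceil$. By (5),
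$$\prod_{\zeta^k=1}S_F(\zeta w,\gamma)=h^k\prod_{j=1}^n(1-\lambda_j^kw^{-k})(1-\gamma^k\lambda_j^kw^k)=\sum_{|d|\le n}\psi_d(\gamma)w^{kd},\tag{9}$$
where the $\psi_d$ are real polynomials of degree at most $kn$. Define
$$\Delta=\psi_0^2-\sum_{d\ne0}4^{|d|}\psi_d^2 .$$
At each $\alpha_j$, all poles satisfy $|\lambda|^k<1/(6n)$. The $\ell^1$ norm with weights $2^{|d|}$ is submultiplicative on Laurent polynomials, so
$$|\psi_0-h^k|+\sum_{d\neq0}2^{|d|}|\psi_d|\le h^k\Big(\big(1+\tfrac1{3n}\big)^{2n}-1\Big)\le h^k(e^{2/3}-1)<h^k .$$
Thus $\psi_0>\sum_{d\ne0}2^{|d|}|\psi_d|$, and $\Delta(\alpha_j)>0$.

Between $\alpha_j$ and $\beta_j$ there is a scale with $r=1$. There (9) has a zero on the unit circle, and the Cauchy–Schwarz inequality gives
$$\psi_0^2\le\Big(\sum_{d\ne0}|\psi_d|\Big)^2\le\frac23\sum_{d\ne0}4^{|d|}\psi_d^2 .$$
The $\psi_d$ do not all vanish, so $\Delta<0$ at this scale. Hence $2N-1\le\deg\Delta\le2kn$, and $N\le kn$. ∎

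### 4.2. Assignment of the switching points

**Theorem 6.** Let $1>\tau_1>\dots>\tau_L>0$. If $L\le2\lfloor(n-1)^2/4\rfloor$, then some normalized plant of order $n$ satisfies
$$\operatorname{sign}\big(1-r(\gamma)\big)=\operatorname{sign}\prod_{l=1}^L(\gamma-\tau_l)\qquad\text{for all }\gamma\in(0,1].\tag{10}$$
If $L>n(n+3)/2$, then for almost every $(\tau_1,\dots,\tau_L)$ no plant of order $n$ satisfies (10), whatever its number of inputs.

Consequently, for $L\ge1$, the least order $n(L)$ that suffices for every choice of $L$ points satisfies
$$\sqrt{2L}-\tfrac32<n(L)<\sqrt{2L}+3 .$$

The construction adds one conjugate pair of poles at a time. A pair added to a plant of order $M$ stays near the unit circle and can be made to cross it at $2M$ chosen scales.

**Proof.** A *crossing* of $F$ is a zero $(\phi,\gamma)$ of $S_F(e^{\mathrm i\phi},\gamma)$ in $[0,\pi]\times[0,1]$. It is *regular* if it is an interior point and the real $2\times2$ Jacobian there is invertible. Regular crossings persist and depend smoothly on $F$.

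Define monic polynomials $p_n$ with $p_n(0)\neq0$ as follows. Put $p_n=(w-\frac12)^n$ for $n=1,2$. Given $p_M$, choose $\omega=e^{\mathrm i\theta}$ with $0<\theta<\pi$, such that $p_M(\omega)\ne0$ and $\omega^2$ is not a quotient of two zeros of $p_M$. Put
$$q(w)=w^2-2w\cos\theta+1,\qquad p_{M+2}=q\,p_M .$$
We prove by induction that, if $L\le2\lfloor(n-1)^2/4\rfloor$, there are kernels $F>0$ arbitrarily near $\langle p_n\rangle$ with the following properties.

- (a) There are exactly $L$ crossings. They are regular, and their $\gamma$-coordinates are $\tau_1,\dots,\tau_L$.
- (b) These $L$ coordinates, as functions of the kernel, have linearly independent differentials.
- (c) The plant given by Lemma 1(ii) satisfies (10).

For $n=1,2$ we have $L=0$. Kernels near $\langle p_n\rangle$ have no crossing, so $r$ never equals one. Since $r(1)<1$, the claim follows.

*Step 1: the new kernel.* Let $n=M+2\ge3$ and $L'=\min\{L,2\lfloor(M-1)^2/4\rfloor\}$. Then $L-L'\le2M$. Take $F'\in\mathcal S_M$ from the induction hypothesis for $\tau_1,\dots,\tau_{L'}$. Write $S'=S_{F'}$ and $D(\gamma)=S'(\omega,\gamma)$.

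For the kernel $\langle p_M\rangle$, the polynomial $D$ has degree $M$ and zeros $1/(\omega z)$, where $p_M(z)=0$. By the choice of $\omega$, it is coprime to the polynomial $\bar D$ with conjugate coefficients. We take $F'$ so near $\langle p_M\rangle$ that the degree and the coprimality persist. In particular, $D$ has no real zero.

Let $E(w,v)$ be a real polynomial of degree at most $1$ in $w$ and at most $M$ in $v$. Define
$$F=\langle q\rangle F'+\mu^2\big(q(v)E(w,v)+q(w)E(v,w)\big)+\mu^3(1+wv).$$
In the basis $q,wq,\dots,w^Mq,1,w$, its matrix is
$$\begin{bmatrix}F'&\mu^2E^T\\ \mu^2E&\mu^3I_2\end{bmatrix}.$$
So $F>0$ for small $\mu>0$, and $F$ can be made arbitrarily near $\langle p_n\rangle$. With $v=1/(\gamma w)$, substitution gives
$$S_F=XYS'+\mu^2(Yg+X\tilde g)+\mu^3\gamma^{n-1}(1+\gamma),\tag{11}$$
where
$$X=\frac{q(w)}w,\qquad Y=\frac{q(\gamma w)}{w},\qquad g=\frac{\gamma^ME(w,v)}{w},\qquad \tilde g=w\gamma^nE(v,w).$$
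All four are polynomials in $\gamma$, $w$ and $1/w$. On the unit circle, $X=2(\cos\phi-\cos\theta)$ is real, and $Y\ne0$ for $\gamma<1$.

Since $\omega$ is not real, $E\mapsto g(\omega,\cdot)$ is a real-linear bijection onto the complex polynomials of degree at most $M$. Put
$$f(\gamma)=\operatorname{Im}\big(g(\omega,\gamma)\bar D(\gamma)\big).$$
By coprimality, $f\equiv0$ exactly when $g(\omega,\cdot)$ is a real multiple of $D$. Counting dimensions, $E\mapsto f$ maps onto the real polynomials of degree at most $2M$. Choose $E$ so that
$$f(\gamma)=\prod_{l>L'}(\gamma-\tau_l).$$
The estimates below are uniform for $(F',E)$ near these chosen values.

At $\mu=0$, the crossings consist of the old crossings and the segment $\phi=\theta$. Take $\varepsilon>0$ so small that $S'\ne0$ on the strip $|\phi-\theta|\le\varepsilon$, $0\le\gamma\le1$, and all $\tau_l<1-\varepsilon$. For small $\mu$, the crossings outside this strip are exactly the $L'$ perturbed old ones.

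*Step 2: the strip has no crossing with $\gamma\ge1-\varepsilon$.* Put $t=1-\gamma$ and
$$\xi=X+\mu^2g/S',\qquad \zeta=Y+\mu^2\tilde g/S' .$$
By (11), a crossing satisfies
$$\xi\zeta=-\mu^3\kappa,\qquad \kappa=\gamma^{n-1}(1+\gamma)/S'-\mu g\tilde g/S'^2 .\tag{12}$$
For $\gamma=1$ and $|w|=1$, we have $S'>0$ and $\tilde g=\bar g$. Also $f(1)>0$, and on the unit circle
$$\operatorname{Im}Y=-(1-\gamma^2)\sin\phi,\qquad \operatorname{Re}Y-\gamma X=t^2\cos\phi .$$
For small $\varepsilon$ and $\mu>0$, it follows that $|\arg\kappa|<\pi/8$ and, with a constant $c>0$,
$$\operatorname{Im}\xi>0,\qquad \operatorname{Im}\zeta\le-c(t+\mu^2),\qquad \operatorname{Re}\zeta-\gamma\operatorname{Re}\xi=O\big(t(t+\mu^2)\big).$$
After decreasing $\varepsilon$, the argument of $\zeta-\gamma\operatorname{Re}\xi$ is therefore within $\pi/8$ of $-\pi/2$.

If $\operatorname{Re}\xi\ge0$, then $\arg\xi\in(0,\pi/2]$ and $\arg\zeta\in(-5\pi/8,0)$. If $\operatorname{Re}\xi<0$, then $\arg\xi\in(\pi/2,\pi)$ and $\arg\zeta\in(-\pi,-3\pi/8)$. In both cases $|\arg(\xi\zeta)|<5\pi/8$, which contradicts (12). We now fix $\varepsilon$.

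*Step 3: the rest of the strip.* For $\gamma\le1-\varepsilon$, the quantity $|YS'|$ is bounded away from zero. By (11), every crossing there has $X=\mu^2y$ with $y$ real and bounded. Use $y$ in place of $\phi$. Then $\mu^{-2}S_F$ extends smoothly to $\mu=0$, where it equals
$$Y(\omega,\gamma)D(\gamma)\Big(y+\frac{g(\omega,\gamma)}{D(\gamma)}\Big).$$
This vanishes exactly when $f(\gamma)=0$ and $y=-\operatorname{Re}(g/D)$. These zeros are regular because the roots of $f$ are simple. So for small $\mu>0$ there are exactly $L-L'$ new crossings, all regular.

*Step 4: exact placement.* The $\gamma$-coordinates of all $L$ crossings form a function of $(F',E,\mu)$ that extends smoothly through $\mu=0$. At $\mu=0$, the old coordinates depend only on $F'$, with surjective derivative by (b). The new ones are the roots of $f$, and their derivative with respect to $E$ is surjective by Step 1. Hence the full derivative with respect to $(F',E)$ is surjective.

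By the implicit function theorem, for small $\mu>0$ we can adjust $(F',E)$ by $O(\mu)$ so that the coordinates are exactly $\tau_1,\dots,\tau_L$. This gives (a). The derivative remains surjective, which gives (b) by the chain rule.

*Step 5: the sign.* By (a), $1-r$ has constant nonzero sign on each component of $(0,1]\setminus\{\tau_l\}$. It suffices to check (10) at one fixed $\gamma<1$ in each component, since continuity then gives $r(\tau_l)=1$.

As $\mu\to0$, Lemma 1 and (11) show that the poles tend to $\omega$, $\bar\omega$ and the $M$ old poles. None of the old poles lies on the unit circle. At the pole $w$ near $\omega$, (11) gives $X/\mu^2\to-g(\omega,\gamma)/D(\gamma)$. Since
$$\operatorname{Im}X=\big(|w|-|w|^{-1}\big)\sin\arg w,\tag{13}$$
this pole is stable exactly when $f(\gamma)>0$.

Thus $r(\gamma)<1$ exactly when both $f(\gamma)$ and $\prod_{l\le L'}(\gamma-\tau_l)$ are positive. They cannot both be negative, because the $\tau_l$ decrease and either $L'$ is even or $f=1$. This proves (c) and completes the induction.

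*The lower bound on the order.* By (5), $r(\gamma)=1$ exactly when $S_F(\cdot,\gamma)$ has a zero on the unit circle and none in $1<|w|<\gamma^{-1/2}$. This condition is semialgebraic in $(F,\gamma)$ and is unchanged by rescaling $F$. The kernels of trace one lie in an affine space of dimension $n(n+3)/2$. The realizable tuples therefore lie in the image of a semialgebraic subset of this space under a semialgebraic map. Such a map does not increase dimension (Bochnak et al., 1998, Section 2.8). So these tuples form a null set when $L>n(n+3)/2$.

Finally, $2L\le n(n+3)$ implies $n>\sqrt{2L}-\frac32$, while the order $1+\lceil\sqrt{2L+2}\,\rceil<\sqrt{2L}+3$ is sufficient. ∎

### 4.3. Relapses of prescribed depth

The crossing poles in Theorem 6 stay close to the unit circle. To control the depth, we use a second construction, in which the characteristic polynomial sweeps back and forth along a segment.

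**Lemma 7.** Let $p_t=(1-t)p_0+tp_1$, where $p_0,p_1$ are real monic polynomials of degree $d$, with $1\le d<n$. Suppose that $0<t_0<\dots<t_{2J}<1$, and that the largest root modulus of $p_{t_l}$ is above $e^\delta$ for even $l$ and below $e^{-\delta}$ for odd $l$. Then some normalized plant of order $n$ has $(n-d)J$ relapses of depth $\delta$.

**Proof.** Write $[k]=k\bmod2$, and take
$$F=\sum_{k=0}^{n-d}\varepsilon^{k(k+1)/2}(wv)^k\langle p_{[k]}\rangle\ge0 .$$
Then
$$w^nS_F=(\gamma w)^{n-d}\sum_k\varepsilon^{k(k+1)/2}\gamma^{-k}\;p_{[k]}(w)\Big[(\gamma w)^dp_{[k]}\Big(\frac1{\gamma w}\Big)\Big].$$
Fix $j\in\{1,\dots,n-d\}$ and $x>0$. Put $\gamma=\varepsilon^j/x$ and let $\varepsilon\to0$. The bracket tends to one locally uniformly in $w$. The ratio of the $k$th weight to the preceding one is $x\varepsilon^{k-j}$, so the terms $k=j-1$ and $k=j$ dominate. After division by a positive number, $w^nS_F$ therefore tends locally uniformly to
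$$w^{n-d}\,\frac{p_{[j-1]}+xp_{[j]}}{1+x}.$$
By Hurwitz's theorem, $n$ of its zeros converge to those of this limit. They eventually lie in $|w|<\gamma^{-1/2}$.

For each $j$, choose the $2J+1$ values of $x$ that give the polynomials $p_{t_l}$. For small $\varepsilon$, the resulting groups of scales occupy disjoint subintervals of $(0,1)$. Fix such an $\varepsilon$, add a sufficiently small positive multiple of the identity to $F$, and apply Lemma 1. Each group then gives $J$ relapses. ∎

**Theorem 8.** There is an absolute constant $c>0$ such that, for all $n\ge2$ and $\delta>0$,
$$\Big\lfloor\frac{(n-1)^2}4\Big\rfloor\le\mathcal N(n,0)\le n^2,$$
$$c\,n\min\Big\{n,\Big\lceil\frac1\delta\Big\rceil\Big\}\le\mathcal N(n,\delta)\le n\min\Big\{n,\Big\lceil\frac{\ln(6n)}\delta\Big\rceil\Big\}.$$
Moreover, $\mathcal N(n,\delta)\ge n-1$ for every $\delta$. All lower bounds hold already for normalized plants.

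**Proof.** Theorems 5 and 6 give the first line and the upper bounds. Lemma 7 with $p_0=w-2e^\delta$, $p_1=w+2e^\delta$ and $J=1$ gives $n-1$ relapses.

For the remaining bound we use a segment similar to an example of Gryazina and Polyak (2006). Let $k\ge12$ and $\eta=\kappa/k$, where $\kappa>0$ is a small absolute constant. The polynomials
$$w^kX(w)+\eta,\qquad X(w)=w+w^{-1}-2\cos\theta,\qquad \pi/6\le\theta\le5\pi/6,$$
form a segment of monic polynomials of degree $k+1$. Consider the interior angles for which $\omega=e^{\mathrm i\theta}$ satisfies $\omega^k=\pm\mathrm i$. There are at least $2k/3-1$ of them, and the signs alternate.

A zero with $|w|\ge e^{-1/k}$ satisfies $|X(w)|\le e\eta$. It therefore lies within $O(\eta)$ of $\omega$ or $\bar\omega$, with an absolute implied constant. Such a zero exists near $\omega$, by Rouché's theorem applied to $X$ and $\eta w^{-k}$ on $|w-\omega|=4\eta$. At every such zero near $\omega$,
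$$X(w)=-\eta w^{-k}=\pm\mathrm i\eta\big(1+O(\kappa)\big).$$
For small $\kappa$, (13) gives $\pm\ln|w|>\eta/4$. The zeros near $\bar\omega$ are their conjugates. So the largest root modulus is alternately above $e^{\eta/4}$ and below $e^{-\eta/4}$.

After discarding at most two end angles, Lemma 7 applies with $J\ge k/3-2\ge k/6$ and any $\delta\le\kappa/(4k)$. Take $k=\lfloor\min\{n/2,\kappa/(4\delta)\}\rfloor$. If $k\ge12$, we obtain at least $(n-k-1)k/6$ relapses, as required. If $k<12$, then $\min\{n,\lceil1/\delta\rceil\}$ is bounded by an absolute constant, and $n-1$ relapses suffice. ∎

**Remark 2.** Quadratically many relapses can thus have depth of order $1/n$, and they cannot all have depth of larger order than $(\log n)/n$. For $\delta\ge\ln(6n)$, the maximum is $n-1$ or $n$. Lemma 7 places its relapses at small scales. We do not assign depth and location simultaneously.

### 4.4. Model-based and model-free SPI runs

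SPI takes only one PI step at each scale. The next lemma shows that it still follows the path when its steps are short.

**Lemma 9.** Fix a plant, $\gamma_0\in(0,1)$ and $K_0$ with $\gamma_0\rho(A_0)^2<1$, and let $\varepsilon>0$. Every sufficiently fine grid $\gamma_0<\dots<\gamma_L=1$ defines a run. This run satisfies $\|K_i-K(\gamma_i)\|\le\varepsilon$ whenever $\gamma_i\ge\gamma_0+\varepsilon$, and
$$\|P_i\|\le1+\max\{\|P_0\|,\|P(1)\|\}\quad\text{for all }i.$$

**Proof.** The map $(K,\gamma)\mapsto(P,K_+)$ given by (2) is smooth where $\gamma\rho(A-BK)^2<1$. At $K=K(\gamma)$ we have $K_+=K$, and the derivative in $K$ vanishes because $P$ is minimal there. By compactness, we may decrease $\varepsilon$ so that the following holds for $\gamma\in[\gamma_0,1]$: every $K$ within $\varepsilon$ of $K(\gamma)$ lies in this domain, and satisfies
$$\|K_+-K(\gamma)\|\le\varepsilon/2,\qquad \|P\|\le1+\|P(1)\|.$$
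On a fine grid, $\|K(\gamma_{i+1})-K(\gamma_i)\|\le\varepsilon/2$. So the bound $\|K_i-K(\gamma_i)\|\le\varepsilon$ persists once it holds.

At the frozen scale $\gamma_0$, Hewer's iteration has $P_i\le P_0$ and comes within $\varepsilon/2$ of $K(\gamma_0)$ after some number $i_0$ of steps. As the mesh tends to zero, the first $i_0$ SPI steps converge to these steps, and $\gamma_{i_0}\to\gamma_0$. This proves the lemma. ∎

Hence the relapses constructed above occur in all model-based runs on fine grids that start at a small enough scale. They are also compatible with the model-free rule.

**Theorem 10.** For every $n\ge4$, there are a normalized plant of order $n$ and a scale $\gamma_0$ with the following property. For $K_0=0$, every sufficiently fine grid from $\gamma_0$ to $1$ defines a run in which all $\mathcal Q_i$ are invertible, (4) holds at every step, and at least $\lfloor(n-2)^2/4\rfloor$ relapses occur.

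**Proof.** Theorem 6 gives a kernel $F>0$ in $\mathcal S_{n-1}$ with that many relapses, and with $r(\beta_j)>1$. Fix $\gamma_0<\alpha_1$. Take the companion pair of $a=(w-1)^n$, with state weight $F$ and input weight $R=\epsilon\le1$. Change the state coordinates, independently of $\epsilon$, so that $Q=I$.

The kernel is $F+\epsilon\langle a\rangle$. As $\epsilon\to0$, its poles at each fixed scale tend to the old poles and $0$, by Lemma 1. So the relapses persist for small $\epsilon$. Since $\rho(A)=1$, Lemma 9 applies with $K_0=0$ and transfers them to runs on fine grids.

Along these runs, $\|P_i\|\le C$ and $\|K_{i+1}\|\le C$, with $C$ independent of $\epsilon$. The first bound follows from Lemma 9, because $P_0$ does not depend on $\epsilon$ and $P(1)$ increases with $R$. The second holds because a single-input gain is an affine function of the closed-loop characteristic polynomial, whose zeros lie in $|w|<\gamma_0^{-1/2}$. Since $P_i\ge I$, we obtain, for $\epsilon\le1/(2C^3)$,
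$$\|\mathcal Q_iP_i^{-1}\|=\|I-P_i^{-1}-\epsilon K_{i+1}^TK_{i+1}P_i^{-1}\|\le1-\frac1C+\epsilon C^2\le1-\frac1{2C}.$$

The matrix $A_{i+1}=(I+\gamma_iBR^{-1}B^TP_i)^{-1}A$ is invertible. Taking $u=-K_{i+1}x$ in (6) gives $\mathcal Q_i\ge\gamma_iA_{i+1}^TP_iA_{i+1}>0$. Therefore
$$\sigma(P_i\mathcal Q_i^{-1})=\|\mathcal Q_iP_i^{-1}\|^{-1}>1+\frac1{2C},$$
and fine grids satisfy (4). Rescaling the input makes $R=1$ without changing $P_i$ or $\mathcal Q_i$. ∎

## 5. Numerical examples

**Example 1.** The construction in Lemma 7 suggests the plant
$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&2\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},$$
with stage cost $10^6(x^{(2)}-2x^{(1)})^2+10^4(x^{(3)}+2x^{(2)})^2+u^2$, where $x^{(j)}$ are the state coordinates. It satisfies Assumption 1, and its kernel is
$$10^6\langle w-2\rangle+10^4\langle w(w+2)\rangle+\langle w^2(w-2)\rangle .$$
With $s=1/\gamma$, Lemma 1 gives the poles $0,0,\lambda$, where
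$$\lambda=\frac{4zs}{s+4+\sqrt{(s+4)^2-16z^2s}},\qquad z=\frac{10^6-10^4s+s^2}{10^6+10^4s+s^2}.$$
Table 1 shows two relapses, each starting from an almost deadbeat closed loop.

*Table 1. Spectral radius of the original closed loop along the scaling path.*

| $\gamma$ | $10^{-5}$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $10^{-1}$ | $1$ |
|---|---|---|---|---|---|---|
| $r(\gamma)$ | 1.636 | 0.010 | 1.330 | 0.010 | 1.397 | 0.484 |

**Example 2.** Theorem 5 concerns the path, and no bound in terms of the order holds for runs with long steps. Given $N$, take the scalar plant $A=3^{2^N}$, $B=Q=R=1$, with $K_0=0$. Then (2) reads
$$P_i=\frac{1+K_i^2}{1-\gamma_iA_i^2},\qquad A_{i+1}=\frac{A}{1+\gamma_iP_i}.$$
Put $y_i=A/A_i\ge1$. For even $i$, choose $\gamma_i<\gamma_{i+1}$ just below $A_i^{-2}$. As both scales approach this value,
$$A_{i+1}\to0,\qquad y_{i+2}\to1+(1+A^{-2})y_i^2 .$$
We can therefore ensure that $0<A_{i+1}<1$ and $y_i<y_{i+2}<3y_i^2$. The inequality $y_i<y_{i+2}$ allows the scales to keep increasing. From $y_0=1$ we get $3y_{2j}\le3^{2^j}$, so $A_{2j}\ge3$ for $j\le N$. All scales stay below $1/9$, and the run has $N$ relapses.

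## 6. Conclusion

This paper has studied the intermediate SPI gains on the unscaled system. With unrestricted order, their spectral radii obey no constraint beyond the one built into the algorithm. At order $n$, the scaling path has $\Theta(n^2)$ relapses in the worst case, and $n^2/2+O(n)$ is the largest number of switching points that can be assigned arbitrarily. Stability at one intermediate scale therefore does not carry over to larger scales below one, and a gain taken before the stopping condition needs its own stability test. Two gaps remain: the asymptotic factor of four between the bounds on $\mathcal N(n,0)$, and the logarithmic factor between those on $\mathcal N(n,\delta)$.
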